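# Sharp Tail Conditions for Finite Feasibility of a Smoothed p-th Power Penalty Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu smooths the $p$-th power exact penalty function, $0<p<1$, with any member $\phi$ of a family of convex functions. Liu's theorem states that the global minimizers generated by the resulting algorithm eventually lie in the interior of the feasible set, provided that the gradients are bounded and a generalized MFCQ holds along them. We show that this is false in general, and that it is true exactly when $\Gamma_p(\phi)=\limsup_{t\to-\infty}|t|^{1-p}(\phi^p)'(t)$ is finite. For a suitable smooth $\phi$, every iterate can be infeasible on a problem with a polynomial objective and linear constraints. When the constraint values converge, such a failure forces $\phi(-T)\le\exp(-cT^\gamma)$ for large $T$, with an explicit exponent $\gamma$ that our example attains. If local minimizers are accepted, bounded sequences satisfying the generalized MFCQ are guaranteed to become feasible, and to have only KKT cluster points, exactly when $\Gamma_p(\phi)=0$.**

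***Index Terms*—Lower order penalty function, Smoothing, Finite feasibility, Generalized MFCQ, Counterexample.**

## I. Introduction

A penalty method is more useful when its iterates become feasible after finitely many steps, because it can then be stopped with a usable point. We study this property for the problem

$$(P)\qquad \min\ f_0(x)\quad\text{s.t.}\quad f_i(x)\le0,\ \ i\in I=\{1,\dots,m\}.$$

Throughout, the functions $f_i:R^n\to R$ are continuously differentiable, $\inf f_0>0$, and the feasible set $\Omega_0$ is nonempty. We write $t^+=\max\{t,0\}$.

The $l_1$ exact penalty function of Zangwill [2] is the case $p=1$ of

$$\Big\{f_0^p(x)+\beta\sum_{i\in I}[f_i^+(x)]^p\Big\}^{1/p},$$

which was investigated by Rubinov, Glover and Yang [3] and by Huang and Yang [4]. Replacing $t^+$ by a smooth convex function $\phi$, as in Chen and Mangasarian [5], leads to

$$L_{p,1}(x,\beta,r)=\Big\{f_0^p(x)+r^p\sum_{i\in I}\phi\big(\beta^{1/p}f_i(x)/r\big)^p\Big\}^{1/p}.\tag{1}$$

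For $p=1$, Gonzaga and Castillo [6] proved finite feasibility under the Mangasarian–Fromovitz constraint qualification (MFCQ). In [7], Liu, Wang and Zhao obtained finite feasibility and KKT cluster points under a generalized MFCQ (GMFCQ), using only stationary points of the subproblems.

For $p<1$, particular smoothings were analyzed by Wu *et al* [8] and by Lian and Duan [9]. Burke, Hoheisel and Kanzow [10] proved gradient consistency for general smoothing functions composed with smooth maps, which does not cover the map $t\mapsto t^p$ at zero.

In [1, Theorem 3.1], Liu states that, for $0<p<1$ and every $\phi$ in a large family, GMFCQ and bounded gradients force the iterates based on (1) into the interior of $\Omega_0$. Step (t2) of that proof needs $\phi^{p-1}$ to be bounded near $-\infty$, which fails whenever $\phi(-\infty)=0$.

We determine how far this theorem can be taken. The answer depends only on the number $\Gamma_p(\phi)$. The table shows whether finite feasibility is guaranteed under GMFCQ.

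| | Global minimizers, bounded gradients | Local minimizers, bounded sequence |
|---|---|---|
| $\Gamma_p(\phi)=0$ | yes | yes |
| $0<\Gamma_p(\phi)<\infty$ | yes | no |
| $\Gamma_p(\phi)=\infty$ | no | no |

Every row contains $C^\infty$ functions, and each "no" is proved for every $\phi$ in its row. The five explicit functions listed in [1] lie in the first row, so the theorem is correct for them. To our knowledge, neither threshold has been identified before.

Section II recalls the algorithm and constructs the smoothing functions that we need. Section III proves the criterion for global minimizers. Section IV gives the polynomial example and the matching lower bound on the decay of $\phi$. Section V treats local minimizers, and Section VI concludes.

## II. Smoothing penalty functions

We call $\phi:R\to[0,\infty)$ *admissible* if it belongs to the family of [1]:

(a1) $\phi$ is convex and continuously differentiable, with $\phi'(0)>0$;

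(a2) $\phi(t)\ge t$ for $t>0$;

(a3) $\phi(t)\to a\in[0,\infty)$ as $t\to-\infty$;

(a4) $\phi(t)/t\to1$ as $t\to+\infty$.

Convexity gives $0\le\phi'\le1$, $\phi(0)>0$ and $t^+\le\phi(t)\le\phi(0)+t^+$. It also gives

$$|t|\phi'(t)\le2\big(\phi(t/2)-\phi(t)\big)\to0\qquad(t\to-\infty).\tag{2}$$

Since $\phi(t)\ge t\phi'(t)$ for $t>0$, we have, for each $u>0$,

$$s\phi(u/s)\text{ is nondecreasing in }s>0\text{ and tends to }u\text{ as }s\to0.\tag{3}$$

Fix $p,\rho\in(0,1)$ and $\tau>1$. Norms are Euclidean.

**Algorithm 2.1** [1]

Step 0. Put $\beta_0=r_0=1$ and $k=0$.

Step 1. Choose a global minimizer $x^k$ of $L_{p,1}(\cdot,\beta_k,r_k)$.

Step 2. Put $r_{k+1}=\rho r_k$ if $\|f^+(x^k)\|\le r_k$, and $r_{k+1}=r_k$ otherwise. Put $\beta_{k+1}=\beta_k$ if $x^k\in\Omega_0$, and $\beta_{k+1}=\tau\beta_k$ otherwise.

Step 3. Increase $k$ by one and return to Step 1.

Let $\psi=\phi^p$, $s_k=r_k\beta_k^{-1/p}$ and $\kappa=\tau^{1/p}/\rho$. Then $r_k^p=\beta_ks_k^p$, and Step 1 minimizes

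$$F_k(x)=f_0^p(x)+r_k^p\sum_{i\in I}\psi\big(f_i(x)/s_k\big).$$

The ratio $s_{k+1}/s_k$ is one of $\rho$, $\tau^{-1/p}$ and $1/\kappa$. Hence $\kappa^{-k}\le s_k\to0$.

We set $\psi'(t)=0$ wherever $\phi(t)=0$. Then $\psi'$ is the left derivative of $\psi$ everywhere. It is the ordinary derivative except possibly at the largest zero of $\phi$.

**Definition 2.1** For $t<0$ let $H(t)=|t|^{1-p}\psi'(t)$, and let

$$\Gamma_p(\phi)=\limsup_{t\to-\infty}H(t)\in[0,\infty].$$

**Proposition 2.1** We have $\Gamma_p(\phi)=0$ if $\psi$ is convex near $-\infty$, or if $\liminf_{t\to-\infty}|t|^{p/(1-p)}\phi(t)>0$.

**Proof.** In the first case (2) also holds for $\psi$. In the second case $\phi(t)^{p-1}=O(|t|^p)$, so $H(t)=O(|t|\phi'(t))\to0$. ■

In particular, $\Gamma_p(\phi)>0$ implies that $\phi>0$ everywhere and $a=0$. In that case $\psi$ is $C^1$, $\psi'>0$ and $\psi(-\infty)=0$.

Among the five functions of [1], $(t+\sqrt{t^2+4})/2$ has $H(t)=O(|t|^{-2p})$. For the other four, $\psi'$ vanishes or decays exponentially near $-\infty$. Thus all five have $\Gamma_p(\phi)=0$. The next lemma produces the remaining cases.

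**Lemma 2.1** Let $B>1$, $T_0=1$ and $T_j\ge BT_{j-1}$, with $T_j-T_{j-1}$ nondecreasing. Let $0<v_0\le B-1$ and $0<v_j\le v_{j-1}/2$. Let $\hat\phi$ interpolate the points $(-T_j,v_j)$ linearly and have slope $1$ on $[-1,\infty)$. Put

$$b_j=T_j^{-p}v_j^{p-1}v_{j-1}\qquad(j\ge1).$$

There is an admissible $C^\infty$ function $\phi$, equal to $\hat\phi$ on $[0,\infty)$, such that $\hat\phi\le\phi\le2\hat\phi$ and, for some constants $c,C>0$,

$$H(-T_j)\ge cb_j\quad(j\ge1),\qquad \Gamma_p(\phi)\le C\limsup_{j\to\infty} b_j.$$

**Proof.** The slopes $\sigma_0=1$ and $\sigma_j=(v_{j-1}-v_j)/(T_j-T_{j-1})$ decrease with $j$, so $\hat\phi$ is convex. For $j\ge1$ they satisfy

$$\frac{v_{j-1}}{2T_j}\le\sigma_j\le\frac{B}{B-1}\frac{v_{j-1}}{T_j}.$$

Near each corner $-T_j$, convolve $\hat\phi$ with a smooth even probability density supported in $[-\eta_j,\eta_j]$, where $\eta_j<1$. For sufficiently small $\eta_j$, the changes are confined to disjoint intervals $|t+T_j|\le\eta_j$. The result is then admissible, $\hat\phi\le\phi\le2\hat\phi$, and $\phi(-T_j-\eta_j)\ge v_j/2$.

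Now $\phi(-T_j)\le2v_j$ and $\phi'(-T_j)\ge\sigma_j/2$, which gives the lower bound. On $[-T_j-\eta_j,-T_{j-1}-\eta_{j-1}]$ we have $\phi\ge v_j/2$, $\phi'\le\sigma_j$ and $|t|\le2T_j$, which gives the upper bound. ■

**Example 2.1** (i) Let $q\in(0,1)$, $T_j=2^j$ and $v_j^{1-q}=v_{j-1}T_j^{-q}$, with $v_0$ small. Then $b_j=(T_j/v_j)^{q-p}$. So $\Gamma_p(\phi)$ is infinite for $p<q$, positive and finite for $p=q$, and zero for $p>q$.

(ii) Let $T_j=2^j$, $v_0=1$ and $v_j=(v_{j-1}/T_j)^j$. Then $b_j\ge(T_j/v_{j-1})^{j(1-p)-1}\to\infty$. This single function has $\Gamma_p(\phi)=\infty$ for every $p\in(0,1)$.

(iii) Let $\theta>p/(1-p)$ and $v_j=T_j^{-\theta}$. If $T_j$ grows fast enough, then $b_j=T_j^{\theta(1-p)-p}T_{j-1}^{-\theta}\to\infty$, while $\phi(-T)\ge T^{-\theta}$ for $T\ge1$. So the exponent in Proposition 2.1 is best possible.

## III. Convergence

### A. Preparation

**Definition 3.1** [1] A sequence $\{x^k\}$ satisfies GMFCQ if every infinite index set $K$ has an infinite subset $K_0$, and there is a vector $h$, such that

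$$\limsup_{k\in K_0}\nabla f_i(x^k)^Th<0\quad\text{for all }i\in I\text{ with }\limsup_{k\in K_0}f_i(x^k)\ge0.$$

We call the sequence *regular* if, in addition, $\{\nabla f_i(x^k)\}$ is bounded for $i=0,\dots,m$. Regularity is exactly the hypothesis of [1, Theorem 3.1]. A point $x$ is *strictly feasible* if $f_i(x)<0$ for all $i\in I$.

Every sequence generated by Algorithm 2.1 satisfies

$$f^+(x^k)\to0.\tag{4}$$

Indeed, if $\beta_k$ is bounded, the iterates are eventually feasible. Otherwise, fix $z\in\Omega_0$ and use $\beta_k[f_i^+(x^k)]^p\le F_k(x^k)\le F_k(z)\le f_0^p(z)+m\psi(0)$.

The next lemma tests the optimality condition along $h$, as in [1], but retains the contribution of the inactive constraints.

**Lemma 3.1** Let $\{x^k\}$ be regular, where each $x^k$ is a local minimizer of $F_k$ and the parameters follow Step 2. Suppose that $x^k$ is not strictly feasible for $k$ in an infinite set $K$. Then there are an infinite $K_0\subseteq K$, a partition $I=I^+\cup I^-$, an index $i_0\in I^+$, a vector $h$ and constants $\delta,C>0$ such that, for $k\in K_0$,

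$$f_{i_0}(x^k)\ge0,\qquad \nabla f_i(x^k)^Th\le-\delta\ \ (i\in I^+),\qquad f_i(x^k)\le-\delta\ \ (i\in I^-),\tag{5}$$

$$\big(s_k\phi(0)+f_{i_0}(x^k)\big)^{p-1}\le C\Big(\frac1{\beta_k}+\sum_{i\in I^-}H\big(f_i(x^k)/s_k\big)\Big).\tag{6}$$

**Proof.** Pass to a subsequence on which one fixed constraint is nonnegative, apply GMFCQ, and discard finitely many terms. This gives (5).

The constraints in $I^+$ decrease along $h$, so only the left derivative of $\psi$ is needed for them. For $i\in I^-$, $\psi$ is differentiable at $f_i(x^k)/s_k$ when $k$ is large. Hence the one-sided derivative of $F_k$ along $h$ exists, and

$$0\le pf_0(x^k)^{p-1}\nabla f_0(x^k)^Th+\sum_{i\in I}\mu_i^k\nabla f_i(x^k)^Th,\tag{7}$$

where $\mu_i^k=\beta_ks_k^{p-1}\psi'(f_i(x^k)/s_k)\ge0$. Since the gradients are bounded and $\inf f_0>0$, we get $\mu_{i_0}^k\le C_1(1+\sum_{i\in I^-}\mu_i^k)$ for a constant $C_1$. For $i\in I^-$,

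$$\mu_i^k=\beta_k|f_i(x^k)|^{p-1}H\big(f_i(x^k)/s_k\big)\le\beta_k\delta^{p-1}H\big(f_i(x^k)/s_k\big).\tag{8}$$

On the other hand, $\mu_{i_0}^k\ge p\phi'(0)\beta_k(s_k\phi(0)+f_{i_0}(x^k))^{p-1}$. Division by $\beta_k$ gives (6). ■

### B. The exact condition

**Theorem 3.1** For an admissible $\phi$, the following are equivalent.

(i) $\Gamma_p(\phi)<\infty$.

(ii) For every problem (P), every regular sequence generated by Algorithm 2.1 is eventually strictly feasible.

(iii) For every problem (P), every such sequence is eventually feasible.

If $\Gamma_p(\phi)=\infty$, then (iii) fails for a problem with $n=1$ and $m=3$ whose functions have bounded derivatives on all of $R$.

**Proof.** Suppose that (i) holds and (ii) fails. The right side of (6) is bounded, while the left side tends to infinity by (4). So (i) implies (ii), and (ii) clearly implies (iii).

Now let $\Gamma_p(\phi)=\infty$. We construct a problem whose iterates are infeasible exactly at steps $k_0<k_1<\cdots$. At these steps an inactive constraint will balance the violated one.

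*Step 1: the parameters.* We prescribe that $(\beta,r)$ changes to $(\tau\beta,r)$ after each step $k_j$, and to $(\beta,\rho r)$ after every other step. Put $k_{-1}=-1$, and call the steps $k_{j-1}<k\le k_j$ stage $j$. In this stage $\beta_k=\tau^j$.

Suppose that $k_{j-1}$ has been chosen, and let $R_j=r_{k_{j-1}+1}$. Choose $u_j\in(0,1)$ with

$$\tau^{j+1}u_j^p<R_j^p\psi(0).\tag{9}$$

For each sufficiently negative $t$, continuing stage $j$ would lead to a unique step whose parameters $r,s$ satisfy $\rho<|t|s\le1$. We choose $t$ so that

$$r<u_j,\qquad g_j:=r^p[\psi(u_j/s)+3\psi(t)]<\tau^{j+1}u_j^p,\tag{10}$$

$$\alpha_j:=\psi'(u_j/s)/\psi'(t)\le1,\qquad \psi(\rho t)>3\psi(t).\tag{11}$$

To see that this is possible, let $t\to-\infty$ with $H(t)\to\infty$. Then $r\to0$, and $g_j\to\tau^ju_j^p$ by (3). This gives (10). Next, $\psi'(u_j/s)\le(u_j/s)^{p-1}\le u_j^{p-1}|t|^{p-1}$, so $\alpha_j\le u_j^{p-1}/H(t)\to0$. Finally, convexity gives

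$$\frac{\phi(\rho t)}{\phi(t)}\ge(1-\rho)\frac{|t|\phi'(t)}{\phi(t)}=\frac{(1-\rho)|t|^pH(t)}{p\psi(t)}\to\infty.$$

Let $k_j$ be the step so obtained, and put $z_j=st\in[-1,-\rho)$. Below, $r,s,t$ denote the values chosen for the index $j$ under discussion.

*Step 2: a comparison.* Put

$$W_k=r_k^p\psi(-1/s_k),\qquad E_j(k)=r_k^p[\psi(u_j/s_k)+2\psi(z_j/s_k)]-g_j.$$

Then $0<W_k\le\psi(0)$ and $E_j(k_j)=-r^p\psi(t)<0$. We claim that

$$E_j(k)>W_k\qquad(k<k_j).\tag{12}$$

Since $z_j\ge-1$, it suffices to show that $r_k^p[\psi(u_j/s_k)+\psi(z_j/s_k)]>g_j$.

For $k\le k_{j-1}$, the first term is at least $R_j^p\psi(0)$, which exceeds $g_j$ by (9) and (10). For $k_{j-1}<k<k_j$, the first term is at least $r^p\psi(u_j/s)$ by (3). In this case $z_j/s_k\ge\rho t$, so the second term exceeds $3r^p\psi(t)$ by (11). This proves (12).

*Step 3: the problem.* Since $\psi$ is strictly increasing and $\psi(-\infty)=0$, there are $M_0>1$ and $M_{k+1}>M_k+1$ such that

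$$2\psi(-M_k/s_k)+\psi\big(-(1+2^{-k})/s_k\big)<\psi(-1/s_k).\tag{13}$$

Choose a smooth $d:R\to[0,1]$ with bounded derivative, $d(-M_k)=2^{-k}$ and $d(-\infty)=0$. Put $G=2+\psi(0)$ and $f_0=(G+w)^{1/p}$. We choose smooth functions $w,f_1,f_2,f_3$ with bounded derivatives, and with $w$ bounded, as follows.

- On $J=(-\infty,-\frac12]$, let $f_1=f_2=x$, $f_3=-1-d(x)$ and $w\ge0$, with $w=0$ for $x\le-1$.
- On $J_j=[j-\frac14,j+\frac14]$, $j\ge0$, let $f_1=u_j$, $f_2=f_3=z_j$ and $w=-g_j+32\psi(0)(x-j)^2$.
- Elsewhere, let $w>\psi(0)$.

Such an interpolation exists: the gaps have length at least $1/4$, the values and slopes at their ends are uniformly bounded, and $w=2\psi(0)-g_j>\psi(0)$ at the ends of $J_j$.

We now perturb the functions near each $x=j$ to obtain GMFCQ. Fix a smooth $\chi$ supported in $[-1,1]$, with $|\chi|\le1$, $\chi(0)=0$ and $\chi'(0)=1$. For $0<\varepsilon<\min\{u_j,1/4\}$, put $e(x)=\varepsilon\chi((x-j)/\varepsilon)$ and

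$$D(y)=r^p\Big[\psi\Big(\frac{u_j+y}s\Big)+\psi\Big(\frac{z_j-\alpha_jy}s\Big)-\psi\Big(\frac{u_j}s\Big)-\psi\Big(\frac{z_j}s\Big)\Big].$$

On $J_j$, replace $f_1,f_2,w$ by $u_j+e$, $z_j-\alpha_je$ and $w-D(e)$. This leaves $F_{k_j}$ unchanged.

The function $D$ is $C^1$, and $D(0)=D'(0)=0$ by the definition of $\alpha_j$. So we can take $\varepsilon=\varepsilon_j$ small enough that $D(e)$ and its derivative have absolute value at most $1$. We can also ensure that

$$F_k>G+W_k\quad\text{on }J_j\qquad\text{for all }k\ne k_j.\tag{14}$$

For the finitely many $k<k_j$, this follows from (12) by continuity. For all $k>k_j$, we use $f_3\ge-1$ and $\beta_k\ge\tau^{j+1}$ to get

$$F_k-G-W_k\ge\tau^{j+1}(u_j-\varepsilon)^p-g_j-\max|D(e)|.$$

By (10), the right side is positive for small $\varepsilon$.

After all these changes, $f_0\ge1$. All four functions are $C^1$, and their derivatives are bounded on $R$ because $\alpha_j\le1$.

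*Step 4: the iterates.* At step $k_j$ we have $F_{k_j}\ge G$ outside $J_j$. On $J_j$ the unique minimizer is $x=j$, with value $G+E_j(k_j)<G$. Thus $x^{k_j}=j$, and its violation is $u_j>r_{k_j}$.

At any other step, $F_k>G+W_k$ outside $J$. Moreover, $F_k(x)\to G+W_k$ as $x\to-\infty$, and $F_k(-M_k)<G+W_k$ by (13). So global minimizers exist, and all of them lie in $J\subseteq\Omega_0$. By induction, every run of the algorithm has the prescribed parameters.

All constraints are at most $-1/2$ on $J$. At $x=j$ we have $f_2,f_3<-\rho$ and $f_1'=1$. Every infinite index set has an infinite subset consisting of steps of one kind, so GMFCQ holds with $h=-1$. The sequence is therefore regular and has infinitely many infeasible terms. ■

For global minimizers, the failure occurs only along unbounded sequences, which are the sequences that GMFCQ was introduced to cover.

**Proposition 3.1** Let $\phi$ be any admissible function, and let $\{x^k\}$ be a regular sequence generated by Algorithm 2.1. Suppose that $\nabla f_0,\dots,\nabla f_m$ are uniformly continuous on the union of the balls of some fixed radius about the $x^k$. (This holds if $\{x^k\}$ is bounded.) Then $x^k$ is eventually strictly feasible.

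**Proof.** Otherwise (5) holds. By uniform continuity, there are $\lambda_0,C>0$ such that, for $k\in K_0$, $0\le\lambda\le\lambda_0$ and $y=x^k+\lambda h$,

$$f_i(y)\le f_i(x^k)-\frac{\delta\lambda}2\ \ (i\in I^+),\qquad f_i(y)\le-\frac\delta2\ \ (i\in I^-),\qquad f_0^p(y)\le f_0^p(x^k)+C\lambda.$$

Let $\omega_k=s_k+f_{i_0}(x^k)$, which tends to zero by (4). Take $\lambda=2\omega_k/\delta$, so that $f_{i_0}(y)\le-s_k$.

The number $c=\inf_{t\ge0}(\psi(t)-\psi(-1))/(1+t)^p$ is positive, and the term of $F_k$ with index $i_0$ falls by at least $c\beta_k\omega_k^p$. The other terms in $I^+$ do not rise. Each term in $I^-$ rises by at most $r_k^p[\psi(-\delta/(2s_k))-a^p]=o(\beta_k\omega_k^p)$. Hence

$$F_k(y)-F_k(x^k)\le2C\omega_k/\delta-(c-o(1))\beta_k\omega_k^p<0$$

for large $k\in K_0$, a contradiction. ■

## IV. Sequences that never become feasible

The construction in Theorem 3.1 may have many feasible iterates. We now give a polynomial problem with none, and show that its smoothing function decays as slowly as such a failure allows. For $m\ge2$ put

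$$\gamma=\frac{\log\frac1{1-p}}{(m-1)\log(\tau^{1/p}/\rho)},\qquad \ell(T)=\log\frac1{\phi(-T)}.$$

For example, $\gamma=1/3$ when $p=\rho=1/2$ and $\tau=m=2$.

**Theorem 4.1** (a) Let $\phi$ be admissible. Suppose that, on a problem with $m$ constraints, Algorithm 2.1 generates a regular sequence with only finitely many feasible terms, and that $f_i(x^k)$ has a finite limit for each $i\in I$. Then

$$\liminf_{T\to\infty}\ell(T)/T^\gamma>0.$$

(b) There are an admissible $C^\infty$ function $\phi$ with $\ell(T)=O(T^\gamma)$ and constants $A,\Lambda>0$, all depending on $p,\rho,\tau,m$, with the following property. For the problem

$$\begin{array}{ll}\min&1+A(x_1^2x_2-1)^2\\ \text{s.t.}&x_2\le0,\qquad-\kappa^{i-2}-\Lambda x_2\le0\quad(i=2,\dots,m),\end{array}\tag{15}$$

Step 1 always has a solution, every generated sequence is regular, and no iterate is feasible. The constraint values converge, and $f_0(x^k)=1$ for all $k$, although the optimal value is $1+A$.

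**Proof.** (a) By Theorem 3.1, $\Gamma_p(\phi)=\infty$. Hence $\ell$ is finite and increasing, and tends to infinity.

Let $N$ be the set of $i\in I$ with $\lim f_i(x^k)<0$. Then $|N|\le m-1$, because the iterates are eventually infeasible. For $i\in N$ put $T_i^k=|f_i(x^k)|/s_k$.

For every large $k$, some $i\in N$ satisfies $H(-T_i^k)\ge1$. Otherwise, apply Lemma 3.1 to the exceptional steps. Since $I^-\subseteq N$, the right side of (6) would be bounded, contradicting (4).

Fix $1<\lambda<\tau^{1/p}$. At infeasible steps $s_{k+1}\le\tau^{-1/p}s_k$. So, for large $k$ and a constant $C$,

$$T_i^{k+1}\ge\lambda T_i^k,\qquad T_i^k\le C\kappa^k.$$

If $T$ is large, $H(-T)\ge1$ and $0<T'\le T/\lambda$, then convexity gives

$$\phi(-T')\ge(1-\lambda^{-1})T\phi'(-T)\ge\frac{1-\lambda^{-1}}{p}\,T^p\phi(-T)^{1-p}\ge\phi(-T)^{1-p}.$$

In other words,

$$\ell(T)\ge\ell(T')/(1-p).\tag{16}$$

Choose $k_*$ beyond which these statements apply and $\ell(T_i^k)\ge1$. Among the steps $k_*,\dots,k$, one index $i$ satisfies the inequality $H\ge1$ at least $(k-k_*)/(m-1)$ times. Applying (16) between successive occurrences gives

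$$\ell(C\kappa^k)\ge(1-p)^{1-(k-k_*)/(m-1)}=c\kappa^{\gamma k}$$

for a constant $c>0$. The monotonicity of $\ell$ now proves (a).

(b) Apply Lemma 2.1 with

$$B=\kappa^{m-1},\qquad T_j=B^j,\qquad v_j^{1-p}=v_{j-1}/T_j.$$

Its hypotheses hold for small $v_0$. Since $\phi(-1)\le2v_0$, $\phi(0)=1+v_0$ and $\phi(1)=2+v_0$, we may also assume that

$$\psi(0)+(m-1)\psi(-1)\le\psi(1).\tag{17}$$

Here $b_j=T_j^{1-p}$, so $\psi'(-T_j)\ge c>0$ for all $j\ge0$. Also,

$$(1-p)^j\log\frac1{v_j}=\log\frac1{v_0}+\log B\sum_{l=1}^jl(1-p)^{l-1}$$

is bounded. Since $(1-p)^{-j}=T_j^\gamma$ and $\phi(-T)\ge v_j$ for $T\le T_j$, we obtain $\ell(T)=O(T^\gamma)$.

Choose $\Lambda>\psi'(0)/c$, and choose $A$ with $(1+A)^p>1+\psi(1)$. We show by induction that $s_k=\kappa^{-k}$, which is true for $k=0$. If it holds at step $k$, then $F_k(x)=f_0^p(x)+r_k^pQ_k(x_2/s_k)$, where

$$Q_k(t)=\psi(t)+\sum_{i=2}^m\psi(-\kappa^{k+i-2}-\Lambda t).$$

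One of the integers $k,\dots,k+m-2$ is a multiple of $m-1$. So one of the numbers $\kappa^{k+i-2}$ is some $T_j$, and $Q_k'(0)\le\psi'(0)-\Lambda c<0$. By (17), $Q_k(t)>\psi(1)\ge Q_k(0)$ for $t>1$. Therefore $Q_k$ attains its minimum over $[0,\infty)$, and does so only in $(0,1]$.

If $x_2\le0$, then $F_k(x)\ge(1+A)^p>1+r_k^pQ_k(0)$. If $x_2>0$, then $f_0$ takes its least value $1$ at $x_1=\pm x_2^{-1/2}$. So global minimizers of $F_k$ exist, and each satisfies

$$x_1^2x_2=1,\qquad 0<x_2\le s_k\le r_k.$$

Only the first constraint is violated, and Step 2 changes both parameters. Thus $s_{k+1}=\kappa^{-k-1}$, which completes the induction.

Along the sequence, $\nabla f_0(x^k)=0$ and the constraint gradients are constant. Moreover, $f_1(x^k)\to0$ and $f_i(x^k)\to-\kappa^{i-2}$ for $i\ge2$. So GMFCQ holds with $h=(0,-1)^T$. Finally, $f_0\ge1+A$ on $\Omega_0$, with equality at the origin. ■

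**Remark 4.1** The feasible set of (15) is the strip $-1/\Lambda\le x_2\le0$. The ordinary MFCQ holds at each of its points.

## V. Local minimizers

Because $F_k$ is in general nonconvex, an implementation usually finds only a local minimizer. This changes the threshold.

**Algorithm 5.1** This is Algorithm 2.1 with any local minimizer of $F_k$ accepted in Step 1.

**Theorem 5.1** Let $\phi$ be admissible.

(a) If $\Gamma_p(\phi)=0$, every bounded sequence generated by Algorithm 5.1 that satisfies GMFCQ is eventually strictly feasible, and all its cluster points are KKT points of (P).

(b) If $\Gamma_p(\phi)>0$, then on some linear program with $n=1$ and $m=2$, Algorithm 5.1 can generate a bounded sequence that satisfies GMFCQ and has an infeasible cluster point.

**Proof.** (a) The sequence is regular. Suppose that it is not eventually strictly feasible, and consider (6).

If $\beta_k\to\infty$, the right side tends to zero, while the left side is bounded away from zero. If $\beta_k$ is bounded, the iterates are eventually feasible, so $f_{i_0}(x^k)=0$ for large $k\in K_0$. Then the left side tends to infinity, while the right side is bounded. Both cases are impossible. Hence the iterates are eventually strictly feasible, and $\beta_k$ is eventually constant.

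Let a subsequence converge to $\bar x$. This point is feasible, and GMFCQ provides $h$ with $\nabla f_i(\bar x)^Th<0$ for all active $i$. Let $\xi$ satisfy $\nabla f_i(\bar x)^T\xi\le0$ for all active $i$, and let $\varepsilon>0$.

Far enough along the subsequence, the derivation of (7) applies with $\xi+\varepsilon h$ in place of $h$. The terms of the active constraints are nonpositive, and those of the inactive constraints tend to zero by (8). Hence $\nabla f_0(\bar x)^T(\xi+\varepsilon h)\ge0$. Letting $\varepsilon\to0$ and applying Farkas' lemma shows that $\bar x$ is a KKT point.

(b) Fix $0<c<\Gamma_p(\phi)$, and choose $\Lambda>0$ with $c\Lambda^p(2\kappa)^{p-1}>1$. Let

$$f_0\equiv1,\qquad f_1(x)=x,\qquad f_2(x)=-\Lambda(x+1).$$

Then $\Omega_0=[-1,0]$, and each $F_k$ is $C^1$ and coercive. At each step, choose a local minimizer of $F_k$ in $[1,2\kappa]$ if there is one, and a global minimizer otherwise.

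Comparison with $x=0$ gives $(f_i^+)^p\le2\psi(0)$ at global minimizers, so the sequence is bounded. Along a convergent subsequence, at most one constraint has a nonnegative limit. So GMFCQ holds with $h=1$ or $h=-1$.

It remains to show that the first choice occurs infinitely often. Take a very negative $t$ with $H(t)\ge c$. Since $s_k\to0$ and $s_{k+1}\ge s_k/\kappa$, some $k$ satisfies $2\Lambda\le|t|s_k\le2\Lambda\kappa$. This $k$ tends to infinity as $t\to-\infty$.

The point $y=|t|s_k/\Lambda-1$ lies in $[1,2\kappa-1]$ and satisfies $f_2(y)/s_k=t$. Therefore

$$\frac{F_k'(y)}{\beta_k}\le y^{p-1}-\Lambda(|t|s_k)^{p-1}H(t)\le1-c\Lambda^p(2\kappa)^{p-1}<0.$$

On the other hand, $(F_k(x)-1)/\beta_k\to x^p$ uniformly on $[1,2\kappa]$. So $F_k(2\kappa)>F_k(y)$ when $k$ is large. The minimum of $F_k$ over $[y,2\kappa]$ is thus attained at an interior point, which is a local minimizer of $F_k$. ■

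**Remark 5.1** In part (a), boundedness of the sequence cannot be weakened to boundedness of the gradients, for any admissible $\phi$. Take $f_0(x)=(2+\sin x)^{1/p}$ and $f_1(x)=x$. Every sequence is regular. Since $\psi'(t)\to0$ as $t\to+\infty$, every $F_k$ has infeasible local minimizers.

## VI. Conclusion

For $0<p<1$, the left tail of $\phi^p$ decides whether GMFCQ guarantees finite feasibility of the smoothed penalty algorithm. Theorem 3.1 of [1] holds exactly for those $\phi$ with $(\phi^p)'(t)=O(|t|^{p-1})$ as $t\to-\infty$. Its extension to bounded sequences of local minimizers holds exactly when $O$ can be replaced by $o$. Neither condition depends on the update factors $\rho$ and $\tau$.

The exponent $\gamma$ in Theorem 4.1 is sharp when the constraint values converge. We have not determined the corresponding bound when they are only bounded.

## References

[1] B. Liu, "A new family of smoothing exact penalty functions for the constrained optimization problem," 2021.

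[2] W.I. Zangwill, "Non-linear programming via penalty functions," Management Science, vol. 13, pp344-358, 1967.

[3] A.M. Rubinov, B.M. Glover and X.Q. Yang, "Decreasing functions with applications to penalization," SIAM Journal on Optimization, vol. 10, pp289-313, 1999.

[4] X.X. Huang and X.Q. Yang, "Nonlinear Lagrangian for multiobjective optimization and applications to duality and exact penalization," SIAM Journal on Optimization, vol. 13, pp675-692, 2002.

[5] C. Chen and O.L. Mangasarian, "A class of smoothing functions for nonlinear and mixed complementarity problems," Computational Optimization and Applications, vol. 5, pp97-138, 1996.

[6] C.C. Gonzaga and R.A. Castillo, "A nonlinear programming algorithm based on non-coercive penalty functions," Mathematical Programming, vol. 96, pp87-101, 2003.

[7] B. Liu, C. Wang and W. Zhao, "On the convergence of a smooth penalty algorithm without computing global solutions," Journal of Applied Mathematics, Article ID 620949, 2012.

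[8] Z.Y. Wu, F.S. Bai, X.Q. Yang and L.S. Zhang, "An exact lower order penalty function and its smoothing in nonlinear programming," Optimization, vol. 53, pp51-68, 2004.

[9] S.J. Lian and Y.Q. Duan, "Smoothing of the lower-order exact penalty function for inequality constrained optimization," Journal of Inequalities and Applications, Article 185, 2016.

[10] J.V. Burke, T. Hoheisel and C. Kanzow, "Gradient consistency for integral-convolution smoothing functions," Set-Valued and Variational Analysis, vol. 21, pp359-376, 2013.
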